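# Nearly Transparent Tagging across Separate Communities: Tight Limits on Social Nudges under Misdetection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A social network platform (SNP) can discourage misinformation by tagging posts, because tags shape the comments on which a content provider's reputation rests. Yang, Li, and Zhu showed that, for one post and a noisy binary detector, the best policy is to publish the verdict. We determine how far this can be improved when a provider exerts one hidden effort, at a strictly convex cost, on posts sent to $m$ communities. Each community receives $N$ posts and sees only its own tags. Under every policy, the marginal cost of effort is at most $(1+\sqrt m)/2$ times the marginal return under transparent tagging, and the provider's payoff is at least the reputation of a flagged post. Our main result is the converse: for large $N$, every effort that satisfies both inequalities strictly is an exact equilibrium effort. For efforts beyond the reach of transparency, our policy uses only the tags "real" and "fake". It alters $\Theta(\sqrt N)$ verdicts per community in root mean square, which is optimal including the leading constant. When marginal cost is convex, these results give the optimal effort and platform payoff as $N\to\infty$.

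## 1 Introduction

Social network platforms cannot order content providers to check their facts, but they can influence what providers gain by doing so. A tag changes what users believe about a post. Those beliefs determine the comments, and the comments determine the provider's reputation.

Yang, Li, and Zhu [1] model this social nudge as a persuasion game with hidden effort and an imperfect detector. They find that transparent tagging, which publishes the detector's verdict, induces the largest implementable effort. Detection errors can make that effort small. In one of their case studies, only 14% of posts are authentic under the optimal policy.

Their policy treats one post at a time. In practice a provider produces many posts, and different posts reach different communities. The SNP sees all the verdicts, while each community sees only some of the tags. Linking the posts may seem useless: given the equilibrium effort, the verdict on one post says nothing about the authenticity of another. Nor can the SNP simply threaten bad tags, since Bayesian users discount tags that are issued as punishments.

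We show that linking helps, and we determine by how much when each community receives many posts. Let $\lambda$ be the effort and $c(\lambda)$ its cost. Let $J(\lambda)$ be the marginal reputational return under transparent tagging, and $\underline\mu(\lambda)$ the belief about a post that the detector flags as fake. The feasibility condition of [1] is $c'(\lambda)\le J(\lambda)$. With $m$ equal communities that do not share tags, it is replaced by

$$
c'(\lambda)\le \frac{1+\sqrt m}{2}\,J(\lambda),\qquad c(\lambda)\le\lambda-\underline\mu(\lambda). \tag{1}
$$

**Our contributions** are as follows. They assume positive detection error rates, a strictly convex cost, and, as in [1], commitment by the SNP and a pure equilibrium effort.

- We show that (1) is necessary for every policy and every number $N$ of posts per community. We also bound from below the number of verdicts that a binary policy must alter (Theorem 1).
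- We prove that the strict form of (1) is sufficient for large $N$ (Theorem 2). The equilibrium is exact, and it survives even if the provider may deviate separately on every post. For efforts beyond the reach of transparency, the policy matches the lower bound on altered verdicts up to a factor $1+o(1)$.
- For convex marginal costs, we obtain the optimal effort and SNP payoff as $N\to\infty$ (Corollary 1). In the case study above, nine communities raise the limiting share of authentic posts from 14% to 42%, while the fraction of altered verdicts tends to zero.

## 2 Literature Review

The model of [1] adds misdetection to that of [2]. Both build on Bayesian persuasion [3] and its extension to moral hazard [4]. Saeedi and Shourideh [5] study monotone ratings of a single indicator and find that full disclosure maximizes effort under monotone likelihood ratios. Our communities are instead told different things about a vector of indicators.

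The first-order part of our analysis comes from the career-concerns literature. Marginal incentives equal a covariance between reputation and a likelihood score [6], and maximizing it is a problem of the type studied by Rayo and Segal [7]. Hörner and Lambert [8] show in a Gaussian model that optimal ratings are linear and that confidentiality matters.

The closest result is that of Yildirim [9, Prop. 2]. He bounds the marginal incentive by $\frac12\big(\operatorname{Cov}(x,y)+\sqrt{\operatorname{Var}x\operatorname{Var}y}\big)$, where $x$ is the full-disclosure posterior mean and $y$ is the score. He also shows that a linear rating attains the bound when the primitives are Gaussian. The first inequality in (1) is an instance of his bound, and the linear statistic in our policy is modeled on these Gaussian ratings.

Our contribution is the converse in a non-Gaussian model, with all incentive constraints imposed. Here reputations are bounded and verdicts are binary. A Gaussian approximation controls only effort deviations of order $N^{-1/2}$, whereas the provider may stop working altogether. We show that all large deviations can be deterred at the price of just one more inequality, the second in (1). We also determine the least amount of altering that is needed.

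Statistical review of an agent goes back to Radner [10], and pooling incentive constraints across markets or decisions to [11], [12]. In our setting the punishments are themselves posterior beliefs, so the SNP must make users believe them.

## 3 Misinformation Circulation across Communities: A Persuasion Model

### 3.1 The Model

A provider creates $n=mN$ posts, partitioned into sets $S_1,\dots,S_m$ of size $N$. The posts in $S_j$ circulate in community $j$. The provider chooses a hidden effort $\lambda\in[0,1]$. Independently across posts, post $i$ is authentic ($\omega_i=1$) with probability $\lambda$, and the detector returns a verdict $Y_i\in\{0,1\}$ with

$$
\mathbb P(Y_i=1\mid\omega_i=0)=\varepsilon_0,\qquad \mathbb P(Y_i=0\mid\omega_i=1)=\varepsilon_1 .
$$

The following assumption holds throughout.

**Assumption 1.** The error rates satisfy $\varepsilon_0,\varepsilon_1>0$ and $D:=1-\varepsilon_0-\varepsilon_1>0$. The cost per post $c\in C^2[0,1]$ satisfies $c(0)=c'(0)=0$ and $c''>0$ on $(0,1]$.

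The SNP commits to a *policy*, which is a randomized map from $(Y_1,\dots,Y_n)$ to messages $(\sigma_1,\dots,\sigma_m)$ in arbitrary finite sets. Community $j$ knows the policy and observes only $\sigma_j$. A policy is *binary* if $\sigma_j$ consists of one tag in $\{0,1\}$ for each post in $S_j$. In that case, $F_j$ denotes the number of tags in $S_j$ that differ from their verdicts.

We adopt the outcome of the branching process in [1, Cor. 1]: the long-run share of positive comments on a post equals the users' posterior probability that it is authentic. For $i\in S_j$, this share is

$$
a_i=\mathbb E_\lambda[\omega_i\mid\sigma_j],
$$

where $\lambda$ is the conjectured effort. The provider's payoff is $\frac1n\sum_i a_i$ minus the cost, and the SNP's payoff is $\frac1n\sum_i\omega_ia_i$. The case $m=N=1$ is the binary model of [1].

Write $\tau=\varepsilon_0+D\lambda$ for the probability of a positive verdict, and $s=\sqrt{\tau(1-\tau)}$. The posteriors given a single verdict, and their difference, are

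$$
\underline\mu=\frac{\lambda\varepsilon_1}{1-\tau},\qquad \overline\mu=\frac{\lambda(1-\varepsilon_1)}{\tau},\qquad \Delta=\overline\mu-\underline\mu=\frac{D\lambda(1-\lambda)}{s^2}.
$$

Thus $\mathbb E_\lambda[\omega_i\mid Y_i]=\lambda+\Delta(Y_i-\tau)$ and $\lambda-\underline\mu=\tau\Delta$. Under transparent tagging, the provider's marginal return and the SNP's expected payoff are

$$
J(\lambda)=D\Delta,\qquad W(\lambda)=\lambda\big[(1-\varepsilon_1)\overline\mu+\varepsilon_1\underline\mu\big].
$$

Both posteriors increase with $\lambda$, so $W$ is increasing.

### 3.2 Perfect Bayesian Equilibrium

Every verdict vector has positive probability under every effort. Hence Bayes' rule determines the beliefs after every message that can be sent.

**Definition 1.** Fix a policy, and compute the $a_i$ under the conjecture $\lambda$. The policy *implements* $\lambda$ if $\lambda$ maximizes $\frac1n\sum_i\mathbb E_{\lambda'}[a_i]-c(\lambda')$ over $\lambda'\in[0,1]$. It implements $\lambda$ *post by post* if the provider cannot gain even by choosing separate efforts $(\lambda_1,\dots,\lambda_n)$ at cost $\frac1n\sum_ic(\lambda_i)$.

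As in [1], the SNP selects the equilibrium. Our impossibility result uses the weaker notion of implementation, and our construction achieves the stronger one.

For $\lambda\in(0,1)$, define

$$
\kappa=\kappa(\lambda)=\frac{c'(\lambda)}{J(\lambda)},\qquad \kappa_m=\frac{1+\sqrt m}{2}.
$$

If $\kappa\le1$, the hybrid policy of [1] implements $\lambda$ post by post: publish each verdict with probability $\kappa$, and otherwise say nothing. The question is therefore which efforts with $\kappa>1$ can be implemented.

### 3.3 Three-Post Case

Let $m=3$, $N=1$, $\varepsilon_0=\varepsilon_1=0.1$, and $c(\lambda)=0.8\lambda^2$. Transparent tagging gives effort $0.393$ and SNP payoff $0.305$, to three decimals.

Suppose instead that the SNP tags a post "unclear" when its verdict differs from both of the others, and otherwise publishes the verdict. Under the conjecture $\lambda=\frac12$, the three tags induce the beliefs $0.1$, $0.5$, and $0.9$. A provider who chooses $\frac12+y$ has expected reputation $\frac12+0.8y-0.4096y^3$. The gain from this deviation is $-y^2(0.8+0.4096y)\le0$. So the policy implements $\lambda=\frac12$, and the SNP's payoff is $0.37$.

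## 4 Limits on Implementable Effort

Fix $\lambda\in(0,1)$. Expectations without a subscript are taken under $\lambda$. Define

$$
X_j=\sum_{i\in S_j}Y_i,\qquad U_j=\frac{X_j-N\tau}{s\sqrt N},\qquad G_j=\mathbb E[U_j\mid\sigma_j].
$$

The $U_j$ are independent, with mean zero, variance one, and fourth moments bounded in $N$. We write $\bar U,\bar G,\dots$ for averages over communities.

**Proposition 1 (Optimality Condition).** *The provider's reputation is*

$$
\frac1n\sum_ia_i=\lambda+\frac{\Delta s}{\sqrt N}\,\bar G. \tag{2}
$$

*If the policy implements $\lambda$, then $\kappa=\mathbb E\big[\bar G\sum_lU_l\big]$.*

*Proof.* Messages depend on the states only through the verdicts. Hence $a_i=\lambda+\Delta(\mathbb E[Y_i\mid\sigma_j]-\tau)$, and summing gives (2).

The derivative in effort of the log-likelihood of the verdicts is $(D\sqrt N/s)\sum_lU_l$. The derivative of expected reputation is therefore $D\Delta\,\mathbb E[\bar G\sum_lU_l]$, and it must equal $c'(\lambda)$. ∎

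For $m\ge2$, consider the concave function

$$
g_m(\nu)=1-\nu+\sqrt{(m-1)\nu(1-\nu)},\qquad \nu\in[0,1].
$$

Setting $\nu=\sin^2\phi$ gives $g_m=\frac12\big(1+\cos2\phi+\sqrt{m-1}\sin2\phi\big)$. So $g_m$ increases from $1$ at $\nu=0$ to its maximum $\kappa_m$ at $\nu=\frac12(1-m^{-1/2})$. Its inverse on this range is

$$
\nu_m(\kappa)=\frac{m+1-2\kappa-\sqrt{(m-1)\big(m-(2\kappa-1)^2\big)}}{2m}.
$$

**Theorem 1 (Feasibility Conditions).** *Let $m,N\ge1$, and let a policy implement $\lambda\in(0,1)$. Then (1) holds, and the SNP's expected payoff is at most $W(\lambda)$. If the policy is binary and $\kappa>1$, then*

$$
\frac1m\sum_j\mathbb E F_j^2\ \ge\ \nu_m(\kappa)\,\tau(1-\tau)\,N. \tag{3}
$$

*Proof.* Let $d_j=\mathbb E(U_j-G_j)^2$. Since $G_j$ is a conditional expectation, $\mathbb EG_j^2=\mathbb E[G_jU_j]=1-d_j$. For $m=1$, Proposition 1 gives $\kappa\le1=\kappa_1$.

For $m\ge2$, put $U_{-j}=\sum_{l\ne j}U_l/\sqrt{m-1}$. This variable has variance one and is uncorrelated with $U_j$. Therefore

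$$
\mathbb E[G_jU_{-j}]=\mathbb E\big[(G_j-(1-d_j)U_j)\,U_{-j}\big]\le\|G_j-(1-d_j)U_j\|_2=\sqrt{d_j(1-d_j)}.
$$

Proposition 1 and concavity give

$$
\kappa\le\frac1m\sum_jg_m(d_j)\le g_m(\bar d)\le\kappa_m .
$$

This is the first inequality in (1). It also shows that $\bar d\ge\nu_m(\kappa)$ when $\kappa>1$.

For a binary policy, let $T_j$ be the number of positive tags in $S_j$. Then $F_j\ge|T_j-X_j|$. The conditional expectation is the best predictor of $X_j$ from $\sigma_j$, so $\mathbb E(T_j-X_j)^2\ge s^2Nd_j$. This proves (3).

Every $a_i$ lies in $[\underline\mu,\overline\mu]$, so zero effort earns at least $\underline\mu$. The equilibrium effort earns $\lambda-c(\lambda)$, which gives the second inequality in (1). Finally, Jensen's inequality gives $\mathbb E[\omega_ia_i]=\mathbb Ea_i^2\le\mathbb E\big(\mathbb E[\omega_i\mid Y_i]\big)^2=W(\lambda)$. ∎

## 5 Equilibrium Characterization: A Nearly Transparent Policy

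Throughout Sections 5.1–5.3, fix $m\ge2$ and $\lambda\in(0,1)$ such that

$$
1<\kappa<\kappa_m,\qquad c(\lambda)<\lambda-\underline\mu=\tau\Delta. \tag{4}
$$

Also fix a tolerance $\epsilon>0$, and write $\beta=\kappa_m$.

### 5.1 The Policy

**A linear statistic.** Choose $\nu\in(\nu_m(\kappa),\nu_m(\kappa_m))$ and put $\alpha=g_m(\nu)$, so that $\kappa<\alpha<\beta$. By (4), we can take $\nu$ so close to $\nu_m(\kappa)$ that

$$
\nu<\nu_m(\kappa)+\frac\epsilon2,\qquad \frac{\kappa-1}{\alpha-1}\,\tau\Delta>c(\lambda). \tag{5}
$$

Define

$$
V_j=(1-\nu)U_j+\sqrt{\nu(1-\nu)}\;U_{-j},
$$

and write $V=AU$. The matrix $A$ has eigenvalues $\alpha$ and $1-\nu-\sqrt{\nu(1-\nu)/(m-1)}$. The latter is positive because $\nu<\frac12$, so $A$ is invertible. Moreover,

$$
\bar V=\alpha\bar U,\qquad \operatorname{Var}V_j=\operatorname{Cov}(U_j,V_j)=1-\nu,\qquad \operatorname{Cov}(\bar U,V_j)=\frac\alpha m. \tag{6}
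$$

**A cap.** Let $Z\sim\mathcal N(0,1-\nu)$. For $K>0$, put

$$
M=\mathbb E[Z\mid Z\ge K],\qquad w=\frac{\mathbb E[(Z-M)^2\mathbf 1_{Z\ge K}]}{1-\nu},\qquad \psi(x)=\begin{cases}x,&x<K,\\ M,&x\ge K.\end{cases}
$$

As $K\to\infty$, we have $w\to0$ and $M/K\to1$. Fix $K$ so large that

$$
w<\epsilon/2,\qquad \alpha(1-w)>\kappa,\qquad M<2K(1-w).
$$

The cap makes small deviations strictly unprofitable, through the following lemma.

**Lemma 1.** *The function $f(x)=\mathbb E\psi(Z+x)$ satisfies $f(0)=0$, $f'(0)=1-w$, $f''(0)<0$, and $f(x)<(1-w)x$ for all $x\ne0$.*

*Proof.* See Appendix A. ∎

**A grid.** For a large integer $L$, let $q_L(x)=M$ when $x\ge K$. When $x<K$, let $q_L(x)$ be the smallest element of $\{K-i/L:0\le i\le L^3\}$ that is at least $x$. The lowest grid point is $K-L^2$.

**The tags.** The policy has one further parameter, $\gamma\in(0,1)$. The SNP privately tosses a single coin that comes up heads with probability $\gamma$. It then sets the number $T_j$ of positive tags in every community according to one of three modes.

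| Mode | Condition | Count $T_j$ |
|---|---|---|
| Truthful | heads | $X_j$ |
| Rating | tails and $\bar U\ge-L$ | $\lfloor N\tau+s\sqrt N\,q_L(V_j)\rfloor$ |
| Penalty | tails and $\bar U<-L$ | $\lfloor (N\tau+s\sqrt N\,\beta\bar U)_+\rfloor$ |

To reach this count, the SNP alters $|T_j-X_j|$ verdicts in $S_j$, chosen uniformly among those of the appropriate sign. The mode is not announced. All counts lie in $[0,N]$ once $N$ is large relative to $L$.

In equilibrium, given the coin and $X_1,\dots,X_m$, the vector $\sigma_j$ is uniform among the vectors with $T_j$ ones. Hence $G_j=\mathbb E[U_j\mid T_j]$. We call

$$
R_j=\frac{T_j-N\tau}{s\sqrt N}
$$

the *face value* of the tags. The face value of the count zero is $u_0=-\tau\sqrt N/s$.

Finally, define $\gamma^*\in(0,1)$ by

$$
\gamma^*+(1-\gamma^*)\alpha(1-w)=\kappa. \tag{7}
$$

Since $1-\gamma^*\ge(\kappa-1)/(\alpha-1)$, condition (5) gives

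$$
(1-\gamma^*)\tau\Delta>c(\lambda). \tag{8}
$$

Fix a compact interval $\Gamma\subset(0,1)$ with $\gamma^*$ in its interior.

### 5.2 Posterior Beliefs

The penalty works only if users believe it. A community that sees few positive tags has two explanations. Either its own $N$ verdicts were unusually bad and were reported truthfully, or all $mN$ verdicts were somewhat bad and triggered the penalty. For the slope $\beta=\kappa_m$, the first explanation is far more likely, all the way down to the count zero. This is the main step in the next proposition.

**Proposition 2 (Beliefs Are Bounded by Face Values).** *There are integers $L_N\to\infty$ with $L_N^2=o(\sqrt N)$, and numbers $\delta_N\to0$, with the following property. For large $N$, with $L=L_N$ and any $\gamma\in\Gamma$,*

$$
G_j\le R_j+\delta_N\quad\text{at every count }T_j\in\{0,\dots,N\}.
$$

*Proof.* See Appendix B. ∎

From now on, $L=L_N$. For $h\in\mathbb R^m$ and large $N$, let $\mathbb P_h$ be the law under which each verdict in $S_j$ is positive with probability $\tau+sh_j/\sqrt N$. Its likelihood ratio with respect to the equilibrium law is

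$$
\ell_h=\prod_j\prod_{i\in S_j}\Big(1+\frac{h_j(Y_i-\tau)}{s\sqrt N}\Big).
$$

Define the polynomial $r_N(h)=\mathbb E[\bar G\ell_h]$, which equals $\mathbb E_h\bar G$.

**Proposition 3 (Gaussian Limit).** *Suppose $\gamma=\gamma_N\in\Gamma$ converges to $\gamma_\infty$. Then*

$$
r_N(h)\to\gamma_\infty\bar h+(1-\gamma_\infty)\frac1m\sum_jf\big((Ah)_j\big),
$$

*locally uniformly and together with all derivatives. Moreover, $\limsup_N\mathbb E(R_j-U_j)^2\le\nu+w$.*

*Proof.* Let $\hat R_j$ equal $U_j$ on heads and $\psi(V_j)$ on tails. In the rating mode,

$$
|R_j-\hat R_j|\le\frac1L+\frac1{s\sqrt N}+|V_j|\mathbf 1\{V_j<K-L^2\}.
$$

The penalty mode has probability tending to zero, and in it $|R_j|\le\beta|\bar U|+1$. Since fourth moments are bounded, $R_j-\hat R_j\to0$ in mean square. The central limit theorem and $\mathbb E\psi(Z)=0$ then give $\mathbb ER_j\to0$.

We have $\mathbb EG_j=0$, so Proposition 2 yields

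$$
\mathbb E|G_j-R_j|=2\,\mathbb E(G_j-R_j)_++\mathbb ER_j\le2\delta_N+\mathbb ER_j\to0 .
$$

Also $\mathbb EG_j^4\le\mathbb EU_j^4$ is bounded. Hence $G_j-\hat R_j\to0$ in mean square.

For every $h\in\mathbb C^m$,

$$
\mathbb E|\ell_h|^2=\prod_j\big(1+|h_j|^2/N\big)^N\le e^{|h|^2}. \tag{9}
$$

For real $h$, it follows that $r_N(h)=\frac1m\sum_j\mathbb E_h\hat R_j+o(1)$. Under $\mathbb P_h$, the vector $U$ converges in law to $\mathcal N(h,I)$ and has bounded second moments. This gives the stated limit pointwise on $\mathbb R^m$.

By (9), $|r_N(h)|\le e^{|h|^2/2}$ on $\mathbb C^m$. Montel's theorem and the identity theorem therefore give locally uniform convergence on $\mathbb C^m$, and hence convergence of all derivatives.

For the last claim, (6) shows that in the Gaussian limit $U_j-V_j$ is independent of $V_j$ and has variance $\nu$. Thus $\mathbb E(R_j-U_j)^2\to(1-\gamma_\infty)\big(\nu+(1-\nu)w\big)$. ∎

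### 5.3 The Provider's Incentives

**Proposition 4 (Local Incentives).** *There is a sequence $\gamma_N\to\gamma^*$ with the following property. For every $\rho>0$ and all large $N$,*

$$
r_N(h)\le\kappa\bar h\quad\text{whenever }|h|\le\rho .
$$

*Proof.* Every count has positive probability, so $\sum_l\partial_lr_N(0)$ is continuous in $\gamma$. For fixed $\gamma$, it converges to $\gamma+(1-\gamma)\alpha(1-w)$ by Proposition 3. This limit is strictly decreasing in $\gamma$ and equals $\kappa$ at $\gamma^*$. The intermediate value theorem gives $\gamma_N\to\gamma^*$ such that $\sum_l\partial_lr_N(0)=\kappa$ exactly, for all large $N$.

By symmetry among the communities, $r_N(h)-\kappa\bar h$ then has value zero and gradient zero at the origin. By (6), (7), and Proposition 3, it converges in $C^2$ on compact sets to

$$
\frac{1-\gamma^*}{m}\sum_j\Big[f\big((Ah)_j\big)-(1-w)(Ah)_j\Big].
$$

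Since $A$ is invertible, Lemma 1 shows that this limit is negative for $h\ne0$ and has a negative definite Hessian at $0$. The Hessian gives the claim on a fixed neighborhood of $0$. Uniform convergence gives it on the rest of the ball. ∎

We use this $\gamma=\gamma_N$ from now on. To handle unequal efforts within a community, we need a comparison with the binomial law. Write $\chi^2(P\|P')=\mathbb E_{P'}(dP/dP'-1)^2$.

**Lemma 2.** *Let $P$ be the law of a sum of $N$ independent Bernoulli variables with means $p+b_i$, where $p\in(0,1)$ and $\sum_ib_i=0$. If $x:=e\sum_ib_i^2/(Np(1-p))\le\frac12$, then $\chi^2(P\|\mathrm{Bin}(N,p))\le2x^2$.*

*Proof.* See Appendix C. ∎

**Proposition 5 (Global Incentives).** *For all large $N$, the policy implements $\lambda$ post by post.*

*Proof.* Consider a deviation $(\lambda_1,\dots,\lambda_n)$, and put

$$
p_i=\varepsilon_0+D\lambda_i,\qquad h_j=\mathbb E_pU_j,\qquad Q=\sum_i(p_i-\tau)^2 .
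$$

All constants below are independent of $N$ and of the deviation. Under any deviation, the $U_j$ are independent with variance at most $1/(4s^2)$.

By strict convexity and $c''(\lambda)>0$, the difference $c(\lambda')-c(\lambda)-c'(\lambda)(\lambda'-\lambda)$ is at least a positive constant times $(\lambda'-\lambda)^2$ on $[0,1]$. Using (2), the provider's gain multiplied by $\sqrt N/(\Delta s)$ is therefore at most

$$
\mathbb E_p\bar G-\kappa\bar h-\frac{C_1Q}{\sqrt N} \tag{10}
$$

for some $C_1>0$. Put $\kappa'=(\kappa-\gamma)/(1-\gamma)$. By (7), $\kappa'\to\alpha(1-w)$, which lies strictly between $0$ and $\alpha<\beta$.

*Step 1: large reductions in average effort.* Suppose $\beta\bar h\le u_0/2$. Since $L=o(\sqrt N)$, Chebyshev's inequality gives $\mathbb P_p(\bar U\ge-L)=O(1/N)$. On tails,

$$
\bar R\le\max\{\beta\bar U,u_0\}+(M-u_0)\mathbf 1\{\bar U\ge-L\}.
$$

Proposition 2 therefore yields

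$$
\mathbb E_p\bar G\le\gamma\bar h+(1-\gamma)\max\{\beta\bar h,u_0\}+O(1).
$$

If $\beta\bar h\ge u_0$, then (10) is at most $(1-\gamma)(\beta-\kappa')\bar h+O(1)$. This is negative for large $N$, because $\bar h\le u_0/(2\beta)$.

If $\beta\bar h<u_0$, then by (2) the expected reputation is at most $\lambda-(1-\gamma)\tau\Delta+O(N^{-1/2})$. By (8), this is less than $\lambda-c(\lambda)$ for large $N$. So the deviation is unprofitable even if it costs nothing.

*Step 2: reduction to bounded $h$.* Suppose now that $\beta\bar h>u_0/2$. Define

$$
\Theta(U)=\begin{cases}\frac1m\sum_jq_L(V_j),&\bar U\ge-L,\\ \beta\bar U,&\bar U<-L.\end{cases}
$$

We claim that there are constants $C_2,C_3>0$ such that, for large $N$,

$$
\Theta(U)-\kappa'\bar U\le C_2-C_3\min\{|U|,L\}. \tag{11}
$$

There are three cases.

- If $\bar U<-L$, the left side is at most $-(\beta-\kappa')L$.
- If $\bar U\ge-L$ and some $V_j<K-L^2$, it is at most $(K-L^2)/m+M+\alpha L\le-L$.
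- Otherwise, by (6), it is at most $1+\frac1m\sum_j[\psi(V_j)-tV_j]$, where $t=\kappa'/\alpha$ stays in a compact subset of $(0,1)$. Now $\psi(x)-tx\le M-\min\{t,1-t\}|x|$, and $A$ is invertible.

This proves (11).

On tails, $\bar R\le\Theta(U)+(u_0-\beta\bar U)_+$. The last term has expectation $O(N^{-1/2})$, since $\beta\bar U$ has bounded variance and its mean exceeds $u_0$ by at least $|u_0|/2$. Proposition 2 and (11) now give

$$
\mathbb E_p\bar G-\kappa\bar h\le(1-\gamma)\Big(C_2-C_3\,\mathbb E_p\min\{|U|,L\}\Big)+o(1).
$$

By Chebyshev's inequality and $L\to\infty$, there is a constant $\rho$ such that the right side is negative whenever $|h|>\rho$ and $N$ is large. The right side is also always at most $C_2+1$. In view of (10), the only deviations left have $|h|\le\rho$ and $Q=O(\sqrt N)$.

*Step 3: the remaining deviations.* The law $\mathbb P_h$ is obtained by replacing each $p_i$ with its community average. These averages tend to $\tau$. Apply Lemma 2 in each community, and recall that $1+\chi^2$ is multiplicative over independent coordinates. The $\chi^2$ divergence of the law of $(X_1,\dots,X_m)$ under $\mathbb P_p$ from its law under $\mathbb P_h$ is then $O(Q^2/N^2)$.

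The variable $\bar G$ depends only on these counts and the coin. By (9), $\mathbb E_h\bar G^2\le\|\bar G\|_4^2\,\|\ell_h\|_2=O(1)$. The Cauchy–Schwarz inequality gives

$$
|\mathbb E_p\bar G-r_N(h)|\le C_4Q/N .
$$

By Proposition 4, (10) is at most $C_4Q/N-C_1Q/\sqrt N$, which is nonpositive for large $N$. ∎

### 5.4 The Characterization

**Theorem 2 (Nearly Transparent Implementation).** *Let $m\ge2$, and let $\lambda\in(0,1)$ satisfy*

$$
J(\lambda)<c'(\lambda)<\frac{1+\sqrt m}{2}J(\lambda),\qquad c(\lambda)<\lambda-\underline\mu(\lambda).
$$

*For all sufficiently large $N$, there is a binary policy that implements $\lambda$ post by post and satisfies*

$$
\frac1m\sum_j\mathbb EF_j^2=\big(\nu_m(\kappa)+o(1)\big)\,\tau(1-\tau)\,N. \tag{12}
$$

*The SNP's expected payoff under this policy is $W(\lambda)-O(N^{-1/2})$.*

*Proof.* For each $\epsilon>0$, Proposition 5 gives post-by-post implementation for large $N$. Since $F_j=s\sqrt N|R_j-U_j|$, Proposition 3 gives $\mathbb EF_j^2\le(\nu_m(\kappa)+\epsilon)s^2N$ for large $N$. Letting $\epsilon$ decrease sufficiently slowly with $N$ proves the upper bound in (12). The lower bound is (3).

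The SNP's payoff falls short of $W(\lambda)$ by $\frac1n\sum_i\mathbb E\big(\mathbb E[\omega_i\mid Y_i]-a_i\big)^2$. Here $a_i$ is the best predictor of $\mathbb E[\omega_i\mid Y_i]$ from the tags. It therefore does at least as well as the predictor that treats the tag of post $i$ as its verdict. So the shortfall is at most $\Delta^2\sum_j\mathbb EF_j/n=O(N^{-1/2})$. ∎

**Corollary 1 (Optimal Effort and Payoff).** *Suppose that $c'$ is convex, and let $\lambda_m^*$ be the largest $\lambda\in[0,1]$ satisfying (1).*

1. *For $m=1$ and every $N$, transparent tagging is optimal and implements $\lambda_1^*$.*
2. *For $m\ge2$, as $N\to\infty$, the supremum of implementable efforts converges to $\lambda_m^*$. The supremum of the SNP's equilibrium payoffs converges to $W(\lambda_m^*)$.*
3. *For $m\ge2$, if $\lambda_m^*>0$, then $\lambda_m^*>\lambda_1^*$.*

*Proof.* Effort $1$ is neither implementable nor a solution of (1), because $c'(1)>0$ while all beliefs equal one. Effort $0$ is always implementable and gives the SNP payoff $0$. As $W$ is increasing, Theorem 1 gives all the upper bounds.

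The function $\overline\mu$ is strictly concave, $\underline\mu$ is strictly convex, and both vanish at $0$. Hence $\kappa(\lambda)$ is strictly increasing and $(\lambda-\underline\mu-c)/\lambda$ is strictly decreasing. So both inequalities in (1) are strict on $(0,\lambda_m^*)$.

If $\lambda\in(0,1)$ and $\kappa(\lambda)\le1$, then $c(\lambda)<\lambda c'(\lambda)\le\lambda D\Delta<\tau\Delta$, so the second inequality in (1) is slack. Thus either $\lambda_1^*=0$ or $\kappa(\lambda_1^*)=1$. In both cases transparent tagging implements $\lambda_1^*$, which proves part 1.

For $m\ge2$, both inequalities are strict at a positive $\lambda_1^*$, so continuity gives part 3. Theorem 2 applies to every $\lambda\in(\lambda_1^*,\lambda_m^*)$. Letting $\lambda\uparrow\lambda_m^*$ proves part 2, which is trivial if $\lambda_m^*=0$. ∎

## 6 Numerical Studies

For $c(\lambda)=k\lambda^2$ and $\lambda>0$, conditions (1) become

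$$
2k\,\tau(1-\tau)\le\kappa_mD^2(1-\lambda),\qquad k\lambda(1-\tau)\le D(1-\lambda).
$$

Table 1 evaluates $\lambda_m^*$ for the four case studies of [1]. The column $m=1$ reproduces their maximum efforts. The other columns are limits as $N\to\infty$. The last column is the ceiling set by the second inequality, which no number of communities can exceed.

**Table 1.** Optimal effort $\lambda_m^*$.

| $k$ | $\varepsilon_0$ | $\varepsilon_1$ | $m=1$ | $m=2$ | $m=4$ | $m=9$ | Ceiling |
|---|---|---|---|---|---|---|---|
| 0.6 | 0.05 | 0.05 | 0.66 | 0.76 | 0.85 | 0.92 | 0.93 |
| 0.6 | 0.15 | 0.20 | 0.34 | 0.42 | 0.53 | 0.65 | 0.75 |
| 1.0 | 0.05 | 0.05 | 0.40 | 0.49 | 0.60 | 0.76 | 0.79 |
| 1.0 | 0.15 | 0.20 | 0.14 | 0.20 | 0.29 | 0.42 | 0.58 |

Linking can also create effort where transparency creates none. The conditions above show that $\lambda_m^*>0$ exactly when $2k\,\varepsilon_0(1-\varepsilon_0)<\kappa_mD^2$. For $k=2$, $\varepsilon_0=0.15$, and $\varepsilon_1=0.20$, the only equilibrium effort under transparent tagging is zero, whereas $\lambda_9^*\approx0.14$.

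## 7 Conclusion

When marginal cost is convex and one audience sees all of a provider's tags, transparent tagging remains optimal however many posts are linked. With $m$ separate communities and many posts in each, the marginal incentive can be multiplied by any factor below $(1+\sqrt m)/2$, provided the provider still earns more than the reputation of a flagged post. Neither limit can be relaxed. The improvement requires altering only a vanishing fraction of verdicts, and we have found the exact leading order of the number required.

The construction assumes equal, disjoint communities that do not compare tags, and it does not give an explicit threshold for $N$. Overlapping audiences and the exact optimum for small $N$ are left for future work.

## Appendix A: Proof of Lemma 1

Put $v=1-\nu$. A Gaussian change of measure and the identity $\mathbb E[(Z-M)\mathbf 1_{Z\ge K}]=0$ give

$$
f(x)=x-e^{-x^2/(2v)}\,\mathbb E\Big[(Z-M)\big(e^{xZ/v}-e^{xM/v}\big)\mathbf 1_{Z\ge K}\Big].
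$$

Hence $f(0)=0$ and $f'(0)=1-w$.

On $\{Z\ge K\}$, the mean value theorem shows that the integrand equals $(Z-M)^2(x/v)e^{x\zeta/v}$ for some $\zeta\ge K$. For either sign of $x$, we have $xe^{x\zeta/v}\ge xe^{xK/v}$. Therefore

$$
f(x)-(1-w)x\le-wx\big(e^{x(K-x/2)/v}-1\big).
$$

The right side is negative for nonzero $x<2K$. Expanding it at zero gives $f''(0)\le-2wK/v<0$. For $x\ge2K$, we have $f(x)\le M<2K(1-w)\le(1-w)x$. ∎

## Appendix B: Proof of Proposition 2

Let $I(x)=x\log\frac x\tau+(1-x)\log\frac{1-x}{1-\tau}$. We use the following form of Stirling's bounds [13, Ch. 10, Lemma 7]. For integers $0<t<r$ and $x=t/r$,

$$
\frac{e^{-rI(x)}}{\sqrt{8rx(1-x)}}\le\mathbb P\big(\mathrm{Bin}(r,\tau)=t\big)\le\frac{e^{-rI(x)}}{\sqrt{2\pi rx(1-x)}}. \tag{13}
$$

**Step 1: comparison of rates.** We show that there is $\theta<1$ such that

$$
I(\tau-z)\le\theta\,m\,I(\tau-z/\beta)\qquad\text{for }0\le z\le\tau. \tag{14}
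$$

Write

$$
I(\tau-z)=\tau\varphi(z/\tau)+z^2\int_0^1\frac{1-y}{1-\tau+zy}\,dy,
$$

where

$$
\varphi(u)=u+(1-u)\log(1-u)=\sum_{r\ge2}\frac{u^r}{r(r-1)}.
$$

The second term of $I(\tau-z)$ is at most $\beta^2$ times its value at $z/\beta$, and $\beta^2<m$.

For the first term, $y\mapsto\log\varphi(e^y)$ is convex because the series has nonnegative coefficients. Hence $\varphi(u)/\varphi(u/\beta)$ is nondecreasing on $(0,1]$. Since $\varphi(1)=1$, this ratio is at most $1/\varphi(1/\beta)$. It remains to check that $m\varphi(1/\beta)>1$.

Put $u=1/\beta$, so that $m=(2-u)^2/u^2$. For $m\ge3$ we have $u\le\sqrt3-1$. The first two terms of the series give

$$
m\varphi(u)>\frac{(2-u)^2(3+u)}{6}\ge1,
$$

because the middle expression is decreasing on $[0,1]$ and equals $1$ at $\sqrt3-1$. For $m=2$, we have $\varphi(2\sqrt2-2)=0.525\ldots>\frac12$. This proves (14).

Combining (14) with Pinsker's inequality $I(\tau-z)\ge2z^2$ gives

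$$
mI(\tau-z/\beta)-I(\tau-z)\ge2(\theta^{-1}-1)z^2. \tag{15}
$$

**Step 2: truthful and penalty modes.** Fix $L$, and take $N$ large. Let $t$ be a count that the penalty mode can produce. Put $z=\tau-t/N$, and let $u=-z\sqrt N/s$ be the face value of $t$. Then $u\le-\beta L$. Let $X=\sum_jX_j$, and let $\mathcal E_t$ be the event that the penalty mode occurs and $T_j=t$. In this step, $C$ denotes constants that depend only on $m$ and $\tau$.

Suppose first that $t\ge1$. On $\mathcal E_t$,

$$
\tau-\frac z\beta\le\frac Xn<\tau-\frac z\beta+\frac1{\beta N}\qquad\text{and}\qquad\frac Xn<\tau .
$$

This allows at most $m$ values of $X$. For each of them, $X/n$ lies in $[\tau(1-1/\beta),\tau]$, a compact subinterval of $(0,1)$ on which $I$ is Lipschitz. By (13),

$$
\mathbb P(\mathcal E_t)\le CN^{-1/2}e^{-nI(\tau-z/\beta)},\qquad \mathbb P(X_j=t)\ge(2N)^{-1/2}e^{-NI(\tau-z)}.
$$

If $t=0$, then $\mathcal E_0$ implies $X/n<\tau-\tau/\beta+1/(\beta N)$. Chernoff's bound gives $\mathbb P(\mathcal E_0)\le Ce^{-nI(\tau-\tau/\beta)}$, while $\mathbb P(X_j=0)=e^{-NI(0)}$.

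In both cases, (15) yields

$$
\frac{\mathbb P(\mathcal E_t)}{\mathbb P(X_j=t)}\le Ce^{-\xi u^2},\qquad \xi=2(\theta^{-1}-1)s^2>0 .
$$

Given $X$, the count $X_j$ is hypergeometric. So $U_j$ has conditional mean $\bar U$ and conditional variance at most $1/(4s^2)$. Since $\bar U<0$ on $\mathcal E_t$, we get $\mathbb E[U_j-u\mid\mathcal E_t]\le|u|+1/(2s)$.

The truthful mode produces the count $t$ with probability $\gamma\,\mathbb P(X_j=t)$, and in that mode $U_j=R_j$. Consequently,

$$
\mathbb E\big[U_j-R_j\mid T_j=t,\ \text{truthful or penalty mode}\big]\le\frac{C}{\min\Gamma}\,\sup_{y\ge\beta L}(1+y)e^{-\xi y^2}. \tag{16}
$$

For counts that the penalty mode cannot produce, the left side is zero. The right side tends to zero as $L\to\infty$.

**Step 3: rating mode.** For fixed $L$, the function $q_L$ has finitely many level sets, each an interval of positive length. For large $N$, they produce distinct counts, and $R_j-q_L(V_j)\to0$ uniformly in this mode.

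For each level set $\mathcal C$, the central limit theorem and uniform integrability show that

$$
\mathbb E[U_j\mid V_j\in\mathcal C,\ \bar U\ge-L]
$$

converges to the same expression with $U$ standard Gaussian. The conditioning event has positive Gaussian probability, because $V_j$ and $\bar U$ are linearly independent.

In the Gaussian model, (6) shows that $U_j-V_j$ has mean zero and is independent of $V_j$. Its covariance with $\bar U$ is $(1-\alpha)/m<0$, and this remains its covariance conditionally on $V_j$. Hence

$$
\mathbb E[U_j-V_j\mid V_j,\ \bar U\ge-L]\le0 .
$$

On every level set other than $[K,\infty)$, we have $V_j\le q_L(V_j)$. On $[K,\infty)$, the Gaussian expectation $\mathbb E[V_j\mid V_j\ge K,\ \bar U\ge-L]$ tends to $M$ as $L\to\infty$. Therefore

$$
\limsup_{L\to\infty}\ \limsup_{N\to\infty}\ \max_t\ \mathbb E[U_j-R_j\mid T_j=t,\ \text{rating mode}]\le0, \tag{17}
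$$

where $t$ ranges over the counts that this mode produces. These conditional expectations do not depend on $\gamma$.

**Step 4: conclusion.** At each count, $G_j-R_j$ is a weighted average of the conditional expectations in (16) and (17). So there are numbers $\delta(L)\to0$ and thresholds $N(L)$ such that $G_j-R_j\le\delta(L)$ for all $N\ge N(L)$ and all $\gamma\in\Gamma$. Choose $L_N\to\infty$ so slowly that $N\ge N(L_N)$ and $L_N^2=o(\sqrt N)$, and set $\delta_N=\delta(L_N)$. ∎

## Appendix C: Proof of Lemma 2

The argument is a version of the Krawtchouk expansion of [14], included for completeness. Let $s_p^2=p(1-p)$ and $B=\sum_ib_i^2$, and assume $B>0$, since otherwise there is nothing to prove. Let $y_i$ be the standardized outcomes of independent Bernoulli$(p)$ variables, and let $\mathsf e_r$ denote the $r$-th elementary symmetric polynomial.

The likelihood ratio of the full outcome vector is $\prod_i(1+b_iy_i/s_p)$. Averaging it over permutations gives the likelihood ratio of the sum,

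$$
\sum_{r=0}^N\frac{\mathsf e_r(b)\,\mathsf e_r(y)}{s_p^{\,r}\binom Nr}.
$$

The variables $\mathsf e_r(y)$ are orthogonal, with squared norms $\binom Nr$, and $\mathsf e_1(b)=0$. Hence

$$
\chi^2(P\|\mathrm{Bin}(N,p))=\sum_{r=2}^N\frac{\mathsf e_r(b)^2}{s_p^{\,2r}\binom Nr}.
$$

For complex $z$, the condition $\sum_ib_i=0$ gives

$$
\Big|\prod_i(1+zb_i)\Big|^2=\prod_i\big(1+2b_i\operatorname{Re}z+|z|^2b_i^2\big)\le e^{|z|^2B}.
$$

Cauchy's estimate on the circle $|z|^2=r/B$ yields $\mathsf e_r(b)^2\le(eB/r)^r$. Since $\binom Nr\ge(N/r)^r$, the $r$-th term of the sum is at most $x^r$. Finally, $\sum_{r\ge2}x^r\le2x^2$ for $x\le\frac12$. ∎
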